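\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for the Gauss-Newton method\\ in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Fliege, Tin, and Zemkoho applied the Gauss-Newton method to an overdetermined system of optimality conditions for bilevel programs. Their main result says that the method is well-defined and converges quadratically near a strictly complementary solution, given two linear independence conditions and a positive definite Hessian. We give a short, self-contained proof. The rank of the Jacobian follows from one orthogonality relation, and the rate from one orthogonal projection. The proof uses no third derivatives and no external convergence theorem, and it works under a weaker second order condition. The same calculation characterizes full column rank and gives the rank theorem for the smoothed system.

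\section{Introduction}
Our subject is the bilevel program
\begin{equation}\label{bilevel}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad y\in\arg\min_{y'}\{f(x,y'):\ g(x,y')\le 0\},
\end{equation}
with $x\in\R^n$, $y\in\R^m$, real-valued objectives $F$ and $f$, and constraint functions $G$ and $g$ taking values in $\R^q$ and $\R^p$. The lower-level value function approach \cite{YZ} leads to optimality conditions for \eqref{bilevel} that depend on a penalty parameter $\lambda>0$. In \cite{FTZ}, these conditions are written as an overdetermined equation $\Upsilon^\lambda(z)=0$ and solved by the Gauss-Newton method. The main result there has two parts: the Jacobian has full column rank at a solution \cite[Theorem 3.3]{FTZ}, and the iterates satisfy a local error estimate \cite[Theorem 3.5]{FTZ}. We prove both from first principles.

Several related methods have been studied. The papers \cite{FZZ,ZZ} develop semismooth Newton methods for a different, square system. The Levenberg-Marquardt method of \cite{TZ} works with the smoothed system of \cite{FTZ}, and refers to that paper for rank conditions. In \cite{JMZ}, a convergence theory for overdetermined nonsmooth systems is built on Newton-differentiability and applied to bilevel programs. We need no generalized derivatives here.

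The rank proof in \cite{FTZ} starts from the Jacobian at a general point, which involves six diagonal matrices. It sorts their entries into nine index sets by means of a circle identity, and derives an equation with three weighted sums of squares. Only then is strict complementarity used, to show that the sums are empty. We use it first. The complementarity rows then say directly that the primal part of a kernel vector is orthogonal to the active gradients, and that its dual part vanishes at inactive indices. The diagonal matrices, the nine sets, and the sums never arise.

The convergence proof in \cite{FTZ} checks the hypotheses of a theorem on general nonlinear least squares problems \cite[Theorem 7.2.2]{SY}. It appeals to the inverse function theorem and to Lipschitz continuity of third derivatives of the data. However, the hypotheses of the result make the residual zero. The new error, multiplied by the Jacobian, is then the orthogonal projection of a Taylor remainder. This gives the estimate from Lipschitz second derivatives alone. It also proves that the iterates converge, which is assumed in \cite[Theorem 3.5]{FTZ}.

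The ingredients are classical, and our contribution is the reduction of the proof to them. The gradient of the Fischer-Burmeister function on the half-axes is well known; see, e.g., \cite[Theorem 5.1]{FZZ}. Testing the first block of equations against the primal direction is the usual argument for Karush-Kuhn-Tucker matrices \cite[Lemma 16.1]{NW}. It is also used in \cite{FTZ}, and we eliminate the unknowns in the same order as that paper. Quadratic convergence for zero residual problems is treated in \cite[Section 10.2]{DS}. Second order conditions on a restricted set of directions occur in \cite{FZZ,ZZ}, and we claim no priority for this weakening. Theorem numbers and detailed comparisons refer to the March 2020 version of \cite{FTZ}; we have not made such a comparison with its journal version or with \cite{JMZ}.

Section \ref{sec:system} sets up the equation, Section \ref{sec:main} proves the main result, and Section \ref{sec:smooth} treats the smoothed system.

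\section{Optimality conditions as a system of equations}\label{sec:system}
Throughout, $\nabla$ denotes differentiation in $(x,y)$. We assume that $\nabla F$, $\nabla G$, $\nabla g$, and $\nabla_y f$ exist and are differentiable, as is needed to define the method. Vector norms are Euclidean. Fix $\lambda>0$, write $z=(x,y,u,v,w)$ with $u,w\in\R^p$ and $v\in\R^q$, and put
\[
L^\lambda(z):=F(x,y)+g(x,y)^\top(u-\lambda w)+G(x,y)^\top v,\qquad
\mathcal L(z):=f(x,y)+g(x,y)^\top w.
\]
The Fischer-Burmeister function \cite{Fi},
\[
\phi(a,b):=\sqrt{a^2+b^2}-a-b,
\]
vanishes exactly when $a\ge0$, $b\ge0$, and $ab=0$. It is smooth away from the origin. With $\phi$ applied componentwise, the system of \cite{FTZ} is
\begin{equation}\label{system}
\Upsilon^\lambda(z):=\begin{pmatrix}
\nabla L^\lambda(z)\\ \nabla_y\mathcal L(z)\\ \phi(u,-g(x,y))\\ \phi(v,-G(x,y))\\ \phi(w,-g(x,y))
\end{pmatrix}=0.
\end{equation}
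It has $m$ more equations than unknowns. Conditions under which a local solution of \eqref{bilevel} yields a solution of \eqref{system} are recalled in \cite[Theorem 2.2]{FTZ}; they play no role in the proofs.

Given a reference point $\bar z=(\bar x,\bar y,\bar u,\bar v,\bar w)$, constraint functions and their gradients are evaluated at $(\bar x,\bar y)$ unless stated otherwise. A constraint is \emph{active} if it vanishes there. The upper-level linear independence constraint qualification (ULICQ) requires the gradients $\nabla g_i$, $\nabla G_j$ of all active constraints to form a linearly independent family. Its lower-level counterpart (LLICQ) requires the same of the partial gradients $\nabla_y g_i$ of the active $g_i$. We abbreviate
\[
H:=\nabla^2L^\lambda(\bar z),\qquad M:=\nabla(\nabla_y\mathcal L)(\bar z),\qquad
V:=\operatorname{span}\big(\{\nabla g_i: g_i=0\}\cup\{\nabla G_j: G_j=0\}\big).
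\]

\section{The Gauss-Newton method under strict complementarity}\label{sec:main}
The following assumption keeps the arguments of $\phi$ away from the origin.

\begin{asm}\label{strict}
The point $\bar z$ solves \eqref{system}, and none of the pairs $(\bar u_i,g_i)$, $(\bar v_j,G_j)$, $(\bar w_i,g_i)$ equals $(0,0)$.
\end{asm}

The Jacobian $J(z)$ of $\Upsilon^\lambda$ with respect to $z$ then exists near $\bar z$. We state the method without its stopping test, which only truncates the sequence.

\begin{alg}[Gauss-Newton method {\cite[Algorithm 3.2]{FTZ}}]\label{GN}
Choose $z^0$. For $k=0,1,\dots$, set $J_k:=J(z^k)$ and
\begin{equation}\label{step}
z^{k+1}:=z^k-(J_k^\top J_k)^{-1}J_k^\top\Upsilon^\lambda(z^k).
\end{equation}
\end{alg}

The step is defined exactly when $J_k$ exists and has linearly independent columns.

\subsection{Full column rank and convergence}
Our first theorem contains \cite[Theorem 3.3]{FTZ}, which is the case of a positive definite $H$.

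\begin{thm}\label{rank}
Let Assumption \ref{strict}, the LLICQ, and the ULICQ hold. Suppose that $h^\top Hh\neq0$ for all nonzero $h\in V^\perp$. Then $J(\bar z)$ has linearly independent columns.
\end{thm}

\begin{proof}
Let $J(\bar z)d=0$, where $d=(h,\dot u,\dot v,\dot w)$ and $h\in\R^{n+m}$. The first two blocks read
\begin{align}
Hh+\nabla g^\top(\dot u-\lambda\dot w)+\nabla G^\top\dot v&=0,\label{upper}\\
Mh+\nabla_yg^\top\dot w&=0.\label{lower}
\end{align}
Consider the other three. By Assumption \ref{strict}, an active constraint gives $\phi$ an argument $(a,0)$ with $a>0$. There $\phi$ has gradient $(0,-1)$, so the row reads $\nabla g_i^\top h=0$ or $\nabla G_j^\top h=0$. An inactive constraint gives an argument $(0,b)$ with $b>0$. There the gradient is $(-1,0)$, so the row reads $\dot u_i=0$, $\dot v_j=0$, or $\dot w_i=0$. These blocks therefore say exactly that
\begin{equation}\label{comp}
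h\in V^\perp\quad\text{and}\quad\dot u,\ \dot v,\ \dot w\ \text{ vanish at the inactive indices.}
\end{equation}
Now \eqref{upper} shows that $Hh\in V$. Hence $h^\top Hh=0$, and so $h=0$. Then \eqref{lower} and the LLICQ give $\dot w=0$, after which \eqref{upper} and the ULICQ give $\dot u=0$ and $\dot v=0$.
\end{proof}

A linear bilevel program has $H=0$, so it never satisfies the hypothesis of \cite{FTZ}. It can satisfy the one above.

\begin{exm}
Let $n=m=1$, $F=x+y$, $G=-x$, $f=y$, and $g=x-y$. For every $\lambda>0$, the point $\bar z=(0,0,1+\lambda,2,1)$ satisfies Assumption \ref{strict}. Both constraints are active, with $\nabla g=(1,-1)$ and $\nabla G=(-1,0)$. Thus the LLICQ and ULICQ hold and $V^\perp=\{0\}$, so Theorem \ref{rank} applies.
\end{exm}

\begin{thm}\label{conv}
Let the assumptions of Theorem \ref{rank} hold, and let $\nabla^2L^\lambda$ and $\nabla(\nabla_y\mathcal L)$ be Lipschitz continuous near $\bar z$. Then there are $\delta,C>0$ such that, whenever $\norm{z^k-\bar z}\le\delta$, the step \eqref{step} is defined and
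\begin{equation}\label{quad}
\norm{z^{k+1}-\bar z}\le C\norm{z^k-\bar z}^2\le\tfrac12\norm{z^k-\bar z}.
\end{equation}
In particular, Algorithm \ref{GN} converges Q-quadratically to $\bar z$ from every $z^0$ with $\norm{z^0-\bar z}\le\delta$.
\end{thm}

\begin{proof}
The Hessians of $g_i$ and $G_j$ are the coefficients of $u_i$ and $v_j$ in $\nabla^2L^\lambda$, so they are locally bounded. Hence the functions $g$, $G$, $\nabla g$, $\nabla G$ are Lipschitz near $(\bar x,\bar y)$. Since $\phi$ is smooth away from the origin, the chain rule shows that $J$ is Lipschitz near $\bar z$, say with constant $\ell>0$. By Theorem \ref{rank} and continuity, there is $\sigma>0$ with $\norm{J(z)d}\ge\sigma\norm d$ for all $d$ and all $z$ near $\bar z$. Choose $\delta\in(0,\sigma/\ell]$ so that both properties hold for $\norm{z-\bar z}\le\delta$.

Let $e:=z^k-\bar z$ satisfy $\norm e\le\delta$. Then $J_k$ is injective, so the step is defined. As $\Upsilon^\lambda(\bar z)=0$, the vector
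\[
r:=J_ke-\Upsilon^\lambda(z^k)=\int_0^1\big(J(\bar z+e)-J(\bar z+te)\big)e\,dt
\]
has norm at most $\frac\ell2\norm e^2$. By \eqref{step}, we have $J_k(z^{k+1}-\bar z)=Pr$, where $P:=J_k(J_k^\top J_k)^{-1}J_k^\top$ is the orthogonal projector onto the range of $J_k$. Therefore
\[
\sigma\norm{z^{k+1}-\bar z}\le\norm{Pr}\le\norm r\le\tfrac\ell2\norm e^2.
\]
This is \eqref{quad} with $C:=\ell/(2\sigma)$, since $C\delta\le\frac12$. The last assertion follows by induction.
\end{proof}

The conclusion of \cite[Theorem 3.5]{FTZ} is that a sequence of iterates converging to $\bar z$ satisfies
\begin{equation}\label{original}
\norm{z^{k+1}-\bar z}\le\norm{(J(\bar z)^\top J(\bar z))^{-1}}\,\norm{T(\bar z)}\,\norm{z^k-\bar z}+O(\norm{z^k-\bar z}^2),
\end{equation}
where $T(z):=\sum_i\Upsilon_i^\lambda(z)\nabla_z^2\Upsilon_i^\lambda(z)$. Such a sequence eventually lies within $\delta$ of $\bar z$, so \eqref{quad} implies \eqref{original}. In fact $T(\bar z)=0$, because $\Upsilon^\lambda(\bar z)=0$ is among the hypotheses of that theorem. This completes the proof of the main result. The rest of the paper records by-products.

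\subsection{Necessity of the conditions and variants of the estimate}
The proof of Theorem \ref{rank} describes the whole kernel, and so shows that neither constraint qualification can be weakened. Put $W:=\operatorname{span}\{\nabla_yg_i:g_i=0\}$.

\begin{thm}\label{exact}
Under Assumption \ref{strict}, the columns of $J(\bar z)$ are linearly independent if and only if the LLICQ and ULICQ hold and no nonzero $h\in V^\perp$ satisfies both $Hh\in V$ and $Mh\in W$.
\end{thm}

\begin{proof}
The kernel is given by \eqref{upper}--\eqref{comp}. Replace the unknown $\dot u$ by $s:=\dot u-\lambda\dot w$, which does not change the form of \eqref{comp}. For fixed $h\in V^\perp$, we obtain two separate systems for multipliers supported on the active indices:
\[
\nabla g^\top s+\nabla G^\top\dot v=-Hh,\qquad \nabla_yg^\top\dot w=-Mh.
\]
They are solvable exactly when $Hh\in V$ and $Mh\in W$, respectively. For $h=0$, they have only the zero solution exactly when the ULICQ and the LLICQ hold, respectively.
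\end{proof}

Theorem \ref{conv} also covers the Pseudo-Newton method of \cite{FTZ}. Indeed, the Moore-Penrose inverse of an injective $J_k$ is $(J_k^\top J_k)^{-1}J_k^\top$, so the two iterations coincide near $\bar z$.

Nonzero residuals lie outside the hypotheses of \cite[Theorem 3.5]{FTZ}, but they are discussed after it. The standard estimate \eqref{original} for that case comes from the same vector $r$. Suppose that $\bar z$ is only a local minimizer of $\norm{\Upsilon^\lambda}^2$, that $\Upsilon^\lambda$ has Lipschitz second derivatives near $\bar z$, and that $J(\bar z)$ is injective, which must now be assumed. Then $J(\bar z)^\top\Upsilon^\lambda(\bar z)=0$, and Taylor expansion gives
\[
r=-\Upsilon^\lambda(\bar z)+O(\norm e^2),\qquad J_k^\top\Upsilon^\lambda(\bar z)=T(\bar z)e+O(\norm e^2).
\]
Since $(J_k^\top J_k)^{-1}=(J(\bar z)^\top J(\bar z))^{-1}+O(\norm e)$, we get
\[
z^{k+1}-\bar z=(J_k^\top J_k)^{-1}J_k^\top r=-(J(\bar z)^\top J(\bar z))^{-1}T(\bar z)e+O(\norm e^2),
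\]
and \eqref{original} follows on taking norms.

\section{The smoothed system}\label{sec:smooth}
For $\mu>0$, let $\Upsilon^\lambda_\mu$ be obtained from \eqref{system} by replacing $\phi$ with the smoothed function of \cite{Ka},
\[
\phi_\mu(a,b):=\sqrt{a^2+b^2+2\mu}-a-b.
\]
Denote its Jacobian by $J_\mu$. It again pays to differentiate only at a zero. We have $\phi_\mu(a,b)=0$ exactly when $a,b>0$ and $ab=\mu$. At such a point the square root equals $a+b$, so
\begin{equation}\label{gradmu}
\partial_a\phi_\mu=-\frac{b}{a+b},\qquad\partial_b\phi_\mu=-\frac{a}{a+b}.
\end{equation}

\begin{thm}\label{smooth}
Let $\Upsilon^\lambda_\mu(\bar z)=0$. If $H$ is positive definite and $\lambda\bar w_i\le\bar u_i$ for $i=1,\dots,p$, then $J_\mu(\bar z)$ has linearly independent columns.
\end{thm}

\begin{proof}
Let $(h,\dot u,\dot v,\dot w)$ be in the kernel. By \eqref{gradmu}, the last three blocks give
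\[
\dot u_i=\frac{\bar u_i}{|g_i|}\nabla g_i^\top h,\qquad
\dot v_j=\frac{\bar v_j}{|G_j|}\nabla G_j^\top h,\qquad
\dot w_i=\frac{\bar w_i}{|g_i|}\nabla g_i^\top h.
\]
The first block is still \eqref{upper}. Its inner product with $h$ is
\[
h^\top Hh+\sum_{i=1}^p\frac{\bar u_i-\lambda\bar w_i}{|g_i|}(\nabla g_i^\top h)^2+\sum_{j=1}^q\frac{\bar v_j}{|G_j|}(\nabla G_j^\top h)^2=0.
\]
All terms are nonnegative, so $h=0$. Hence $\dot u$, $\dot v$, and $\dot w$ vanish too.
\end{proof}

In \cite[Theorem 4.3]{FTZ}, the condition on the penalty parameter is $\lambda<\kappa_i^\mu\tau_i^\mu/(\theta_i^\mu\gamma_i^\mu)$ for all $i$. Here $(\gamma_i^\mu,-\tau_i^\mu)$ and $(\kappa_i^\mu,-\theta_i^\mu)$ are the gradients of $\phi_\mu$ at $(\bar u_i,-g_i)$ and $(\bar w_i,-g_i)$. By \eqref{gradmu}, this bound equals $\bar u_i/\bar w_i$, so Theorem \ref{smooth} contains that result. Moreover, $\bar u_i=\mu/|g_i|=\bar w_i$. For $p\ge1$, the condition of \cite{FTZ} at a solution is therefore just $\lambda<1$, and ours is $\lambda\le1$. This range cannot be enlarged.

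\begin{exm}
Let $\lambda>1$, $\mu>0$, $n=m=1$, and $q=0$, and take
\[
F=\mu(\lambda-1)\big(x+\tfrac12x^2\big)+\tfrac12y^2,\qquad f=\tfrac12y^2,\qquad g=x-1.
\]
The point $\bar z=(\bar x,\bar y,\bar u,\bar w)=(0,0,\mu,\mu)$ is a zero of $\Upsilon^\lambda_\mu$, and $H=\operatorname{diag}(\mu(\lambda-1),1)$ is positive definite. Yet $(1,0,\mu,\mu)$ lies in the kernel of $J_\mu(\bar z)$.
\end{exm}

\section{Final comments}
Each hypothesis of the main result has one task. Strict complementarity gives smoothness and \eqref{comp}. The second order condition removes $h$, the LLICQ removes $\dot w$, and the ULICQ removes $\dot u$ and $\dot v$. Lipschitz continuity bounds the Taylor remainder. As in \cite{FTZ}, the results are local and concern solutions of \eqref{system}; they do not assert that such a point solves the bilevel program \eqref{bilevel}.

\end{document}
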